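# A Short Proof of Safe Tracking for Disturbed SE(3) Hamiltonian Systems with a Reference Governor

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot that follows a path using an imperfect model should avoid obstacles and still arrive. Li, Duong and Atanasov state both guarantees for a rigid body driven by an energy-shaping controller and a reference governor. This paper gives a short, self-contained proof of their theorem with the same constants. The hypotheses are theirs: a constant mass matrix, admissible gains, a sufficiently small matched disturbance, a continuous path whose clearance is at least the ultimate position bound, and a safe initial state. The original argument follows the governor through successive stops and restarts. We use instead that the path parameter is monotone and so has a limit, and that a small offset in the reference is the same as a small extra disturbance. One decay estimate for a fixed reference then gives both safety and convergence, including when the clearance condition holds with equality.

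**Index Terms.** constrained control, Lyapunov methods, reference governor

## I. Introduction

Navigation among obstacles places two demands on a controller: the robot must stay in free space, and it must reach its goal. Reference governors address both by limiting how fast the set point of a stabilized system moves. Li, Duong and Atanasov [1], extending their disturbance-free design [2], apply this idea to learned Hamiltonian dynamics on $SE(3)$ and treat the learning error as a bounded disturbance. Their main result, [1, Thm. 2], asserts safe convergence to an explicit ball around the end of a path.

The first demand is met by a well-known principle: hold the reference still whenever a Lyapunov function reaches a threshold set by the constraints. It underlies the explicit reference governor of Garone and Nicotra [3] and the navigation schemes of Arslan and Koditschek [4] and Li et al. [5]. Freire et al. [6] give a recent treatment with disturbances. Our safety argument is an instance of this principle.

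The second demand requires showing that the governor does not stall. Arslan [7] does so for a monotone path parameter, with a Lipschitz path, a Lipschitz governor and no disturbance. Nakano et al. [8] apply LaSalle's principle to another undisturbed governor. Zhang et al. [9] treat continuous, strictly admissible paths in discrete time and bound the tracking error by the increments of the path parameter. These results do not cover [1], which combines a persistent disturbance, a discontinuous governor law in continuous time and a non-strict clearance condition. We know of no proof of [1, Thm. 2] besides the original one.

In this paper, we compare the state only with fixed references. For safety, the reference is the point at which the governor is being held. For convergence, it is the limit of the governor, as in converging-input converging-state arguments [10]. The Lyapunov function is that of [1], with a cross term familiar from geometric control [11], [12]. Its estimate defines the constants in the theorem, so we prove it in full. That calculation is a shortened form of the one in [1, App. A], with the added observation that the resulting inequality is strict.

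The **contribution** is thus a proof of [1, Thm. 2], under its original hypotheses, in which two uses of one estimate replace the separate safe-regulation analysis and the stop-and-restart argument.

## II. Problem Statement

A rigid body has state $x=(p,R,\mathfrak p)$, with position $p\in\mathbb R^3$, attitude $R\in SO(3)$ and momentum $\mathfrak p\in\mathbb R^6$. Its body velocity is $\zeta=(v,\omega)=M^{-1}\mathfrak p$. We write $\hat\omega$ for the matrix of $y\mapsto\omega\times y$, and $\vee$ for the inverse of the hat map.

Given a reference position $g$ and the reference attitude $I$, the controller [1, Eq. (18)] cancels the modeled forces and adds a spring and a damper. The closed loop $\dot x=f(x,g,d)$ is
$$
\dot p=Rv,\qquad \dot R=R\hat\omega,\qquad \dot{\mathfrak p}=-e-K\zeta+d, \tag{1}
$$
$$
e=(e_p,e_R)=\Big(k_pR^\top(p-g),\ \tfrac{k_R}{2}(R-R^\top)^\vee\Big).
$$
Here $k_p,k_R>0$ and $K=K^\top\succ0$ are gains, and $d$ collects the model error and any actuation residual. We keep the two assumptions of [1].

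**Assumption 1.** The disturbance is measurable and $\|d(t)\|\le\delta$, where $\delta>0$.

**Assumption 2.** The mass matrix $M=M^\top\succ0$ is constant.

A state-dependent disturbance is read as a signal along the trajectory considered. Let $\mathcal O\subset\mathbb R^3$ be the obstacle set and $\mathcal F=\mathbb R^3\setminus\mathcal O$. For a sensing range $d_{\max}>0$, put $\bar d(g)=\min\{\operatorname{dist}(g,\mathcal O),d_{\max}\}$.

**Problem 1.** Given a continuous path $r:[0,1]\to\operatorname{int}\mathcal F$, move $g(t)$ along it so that $p(t)$ stays in $\mathcal F$ and approaches a ball around $r(1)$ of radius proportional to $\delta$.

## III. Stabilization with a Nearly Constant Reference

### A. Lyapunov function

Put $\tau=\operatorname{tr}(I-R)$ and
$$
U=\tfrac{k_p}{2}\|p-g\|^2+\tfrac{k_R}{2}\tau,\qquad
V(x,g)=\tfrac12\mathfrak p^\top\zeta+U+\rho\,e^\top\zeta .
$$
The following constants are those of [1]. Fix $0<\alpha<4$ and $\beta>0$. Let $\lambda_1,\lambda_2$ be the smallest and largest eigenvalues of $M^{-1}$, and let $\kappa=\lambda_{\min}(K)$ and $\bar k=\max\{k_p,k_R\}$. With $q=\rho\,[\lambda_{\max}(M^{-1}KM^{-1})+\beta\lambda_2^2]$, set
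$$
Q_1=\begin{bmatrix}1/\bar k&-\rho\lambda_2\\-\rho\lambda_2&\lambda_1\end{bmatrix},\quad
Q_2=\begin{bmatrix}\max\{\frac1{k_p},\frac{4}{k_R(4-\alpha)}\}&\rho\lambda_2\\ \rho\lambda_2&\lambda_2\end{bmatrix},\quad
Q_3=\begin{bmatrix}\rho\lambda_1&-q\\-q&\kappa\lambda_1^2-2\rho\bar k\lambda_2^2\end{bmatrix}.
$$
As in [1], we assume throughout that the parameters are *admissible*, meaning that these matrices are positive definite. This holds for all small $\rho>0$. Define
$$
k_1=\tfrac12\lambda_{\min}(Q_1),\quad k_2=\tfrac12\lambda_{\max}(Q_2),\quad k_3=\tfrac12\lambda_{\min}(Q_3),\quad k_\gamma=\frac1{2\kappa}+\frac{\rho\lambda_2^2}{2\lambda_1},
$$
$$
c_1=\frac{k_2k_\gamma}{k_3}\,\delta^2,\qquad c_2=k_1\min\{k_R^2\alpha(4-\alpha)/4,\ \beta^2\}.
$$
Let $D(x,g,d)=\partial_xV(x,g)\,f(x,g,d)$ be the derivative of $V$ along (1) with $g$ held fixed.

**Lemma 1.**

(a) The sublevel sets of $V(\cdot,g)$ are compact. If $L>0$ and $V(x,g)\le k_1k_p^2L^2$, then $\|p-g\|<L$.

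(b) If $c_1\le V(x,g)\le c_2$ and $\|d\|\le\delta$, then $D(x,g,d)<0$.

*Proof.* The calculation is given in Appendix A. ∎

### B. Robustness analysis

Because the inequality in Lemma 1(b) is strict, it tolerates a little more disturbance, and hence a small error in the reference.

**Proposition 1.** There is $\eta>0$ with the following property. Fix $h\in\mathbb R^3$, and let $x(t)$ solve (1) on an interval where $k_p\|g(t)-h\|\le\eta$. Then, almost everywhere on that interval, $W(t)=V(x(t),h)$ satisfies
$$
c_1-\eta\le W\le c_2+\eta\quad\Longrightarrow\quad\dot W\le-\eta .
$$

*Proof.* We claim that, for some $\eta>0$,
$$
c_1-\eta\le V(x,h)\le c_2+\eta,\quad\|d'\|\le\delta+\eta\quad\Longrightarrow\quad D(x,h,d')\le-\eta. \tag{2}
$$
Since $V$ and $D$ involve $p$ and $h$ only through $p-h$, we may take $h=0$. If (2) failed for every $\eta=1/n$, the counterexamples would have a limit point by Lemma 1(a), and that point would contradict Lemma 1(b).

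Now (1) shows that
$$
f(x,g,d)=f(x,h,d'),\qquad d'=d+\big(k_pR^\top(g-h),\,0\big). \tag{3}
$$
Thus $\dot W=D(x,h,d')$ with $\|d'\|\le\delta+\eta$, and (2) applies. ∎

## IV. Safe and Stable Tracking with the Governor

The governor of [1] uses a threshold $B$ and a safety margin $\Delta E$:
$$
B(g)=\min\{c_2,\ k_1k_p^2\,\bar d(g)^2\},\qquad
\Delta E=B-V+\max\{c_1-V,0\}.
$$

**Definition 1.** The *governor* is the system
$$
g=r(\sigma),\qquad\dot\sigma=k_g(\sigma^*-\sigma),\qquad
\sigma^*=\max\{s\in[0,1]:\|r(s)-g\|^2\le\Delta E\}, \tag{4}
$$
where $k_g>0$. When $\Delta E<0$ the set is empty, and we put $\sigma^*=\sigma$.

The last convention only makes the law defined everywhere. Theorem 1 shows that it is never invoked. We use three immediate properties of (4):

- **(G1)** $0\le\dot\sigma\le k_g(1-\sigma)$.
- **(G2)** $\dot\sigma=0$ when $\Delta E<0$.
- **(G3)** For each $s\in[0,1]$, $\dot\sigma\ge k_g(s-\sigma)$ when $\|r(s)-g\|^2<\Delta E$.

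Since $\sigma^*$ can jump, we allow Filippov solutions as well as ordinary absolutely continuous ones. Each of (G1)–(G3) is a continuous bound valid on an open set of states, so it holds almost everywhere along either kind of solution.

Existence is standard. An equation with a measurable, locally bounded right-hand side has Filippov solutions, and they continue as long as they stay in a compact set [13, §7]. This applies because $\sigma^*$ is bounded and upper semicontinuous. For $\sigma\notin[0,1]$, evaluate the right-hand side at the nearest endpoint. By (G1), $\sigma$ never leaves $[0,1]$.

**Theorem 1.** Let Assumptions 1 and 2 hold, let the parameters be admissible, and let $r$ be continuous. Suppose that
$$
\min_{s\in[0,1]}\bar d(r(s))\ \ge\ \varepsilon:=\sqrt{\frac{k_2k_\gamma}{k_1k_3k_p^2}}\;\delta,
\qquad \delta^2<\frac{c_2k_3}{k_2k_\gamma}. \tag{5}
$$
Then every solution of (1) and (4) with $\sigma(t_0)\in[0,1]$ and $\Delta E(t_0)\ge0$ extends to $[t_0,\infty)$, and satisfies $\Delta E(t)\ge0$ and $p(t)\in\mathcal F$ for all $t\ge t_0$. Moreover, $\sigma(t)\to1$, and $\|p(t)-r(1)\|<\varepsilon$ for all sufficiently large $t$.

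This contains [1, Thm. 2], which assumes $\Delta E(t_0)>0$ and $g(t_0)=r(0)=p(t_0)$, and concludes safety and convergence to the ball of radius $\varepsilon$.

*Proof.* Since $c_1=k_1k_p^2\varepsilon^2$, condition (5) gives $c_1\le B\le c_2$ along the path. In particular, $V>B$ implies $\Delta E=B-V<0$.

*Safety.* We claim that $V\le B$ at all times. This holds at $t_0$. Suppose it fails at $t_2$, and let $t_1<t_2$ be the last earlier time at which it holds. By (G2), $g$ equals a constant $h$ on $[t_1,t_2]$. The function $W=V(x(\cdot),h)$ then equals $B(h)\in[c_1,c_2]$ at $t_1$ and exceeds $B(h)$ on $(t_1,t_2]$. But Proposition 1 says that $W$ decreases just after $t_1$. This proves the claim.

Hence $\Delta E\ge0$, and Lemma 1(a) gives $\|p-g\|<\bar d(g)$, so $p\in\mathcal F$. Since $V\le c_2$ and the path is compact, the solution stays in a compact set and extends to $[t_0,\infty)$.

*Convergence.* By (G1), $\sigma$ has a limit $\sigma_\infty\le1$, so $g(t)\to h:=r(\sigma_\infty)$. Let $W=V(x(\cdot),h)$. As $x(t)$ is bounded, $W(t)-V(x(t),g(t))\to0$. For large $t$ we therefore have $W\le c_2+\eta$ and $k_p\|g-h\|\le\eta$. By Proposition 1, $W$ then falls at rate at least $\eta$ whenever it is above $c_1-\eta$. Thus
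$$
W(t)\le c_1-\eta\quad\text{for all large }t. \tag{6}
$$
Since $\Delta E\ge c_1-V$, it follows that $\liminf_{t\to\infty}\Delta E\ge\eta$.

If $\sigma_\infty<1$, choose $s\in(\sigma_\infty,1]$ with $\|r(s)-h\|^2<\eta$. Then (G3) gives $\dot\sigma\ge k_g(s-\sigma_\infty)>0$ for almost all large $t$, which is impossible for bounded $\sigma$. So $\sigma_\infty=1$ and $h=r(1)$. Finally, (6) and Lemma 1(a) give $\|p(t)-r(1)\|<\varepsilon$ for large $t$. ∎

## V. Comparison with the Original Proof

The proof in [1] has three stages. The first is an input-to-state stability theorem with a region of attraction and exponential convergence, which imports two estimates on $SO(3)$. The second is a safe-regulation proposition, proved in three cases. The third argues that the governor stops when $\Delta E=0$, restarts, and repeats.

From the first stage we keep only the algebra, and two elementary identities replace the imported estimates. The other two stages are replaced by Proposition 1 and its two applications. We never need to locate the stopping times, prove a restart, or differentiate the path.

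This route also avoids four points at which the argument of [1] would need additions:

1. Restarting after every stop does not exclude $\sigma_\infty<1$. The positive limiting margin obtained from (6) does.
2. If the path later returns to $g$, the governor need not stop at $\Delta E=0$. Property (G2) concerns only $\Delta E<0$.
3. When the clearance equals $\varepsilon$, the margin can vanish at $V=c_1$, where [1, Eq. (25)] gives only $\dot V\le0$. Lemma 1(b) is strict there.
4. The bound $\|p-g\|\le\bar d(g)$ permits contact with a closed obstacle. Lemma 1(a) excludes contact.

## VI. Conclusion

The safe tracking theorem of [1] follows from the strict decrease of $V$ on the compact shell $c_1\le V\le c_2$, the identity (3), and the monotonicity of the path parameter. The governor enters only through (G1)–(G3), so the proof applies to other update laws with these properties. Like [1], we do not treat a state-dependent mass matrix.

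## Appendix A. Proof of Lemma 1

If $R$ is a rotation by the angle $\theta$, then $\tau=2-2\cos\theta$ and $\|e_R\|=k_R|\sin\theta|$. Also, $\operatorname{tr}(\hat y_1\hat y_2)=-2y_1^\top y_2$. Hence
$$
\|e_R\|^2=k_R^2\,\tau\,(1-\tau/4),\qquad y^\top e_R=-\tfrac{k_R}{2}\operatorname{tr}(R\hat y)\quad(y\in\mathbb R^3). \tag{7}
$$
Write $a=\|e\|$, $b=\|\mathfrak p\|$, $u=\|\zeta\|$ and $z=(a,b)^\top$. Note that $\lambda_1b\le u\le\lambda_2b$.

*Part (a).* Let $w=(k_p^2\|p-g\|^2+k_R^2\tau)^{1/2}$. By (7), $a\le w$, so
$$
V\ \ge\ \frac{w^2}{2\bar k}-\rho\lambda_2wb+\frac{\lambda_1b^2}{2}\ \ge\ k_1(w^2+b^2). \tag{8}
$$
This gives compactness. For the second claim, it suffices to show that $V>k_1w^2$ when $w>0$. If $b>0$, this follows from (8). If $b=0$, it follows from the first inequality in (8), because $Q_1$ is not diagonal and so $2k_1<1/\bar k$.

*Part (b).* By (8), $V\le c_2$ forces $\tau\le\alpha$ and $b\le\beta$. Then (7) gives $k_R^2\tau\le4\|e_R\|^2/(4-\alpha)$, so $V\le\frac12z^\top Q_2z\le k_2\|z\|^2$. Since $V\ge c_1$,
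$$
k_\gamma\delta^2\le k_3\|z\|^2\le\tfrac12z^\top Q_3z. \tag{9}
$$

With $g$ fixed, (1) and (7) give $\dot U=e^\top\zeta$. Therefore
$$
D=\zeta^\top(d-K\zeta)+\rho\,e^\top M^{-1}(d-e-K\zeta)+\rho\,\zeta^\top\dot e,
$$
$$
\zeta^\top\dot e=k_p\|v\|^2-v^\top(\omega\times e_p)-\tfrac{k_R}{2}\operatorname{tr}(R\hat\omega^2).
$$
The Cauchy–Schwarz inequality for the Frobenius product gives $-\operatorname{tr}(R\hat\omega^2)=\langle R\hat\omega,\hat\omega\rangle_F\le2\|\omega\|^2$. Using also $\|v\|\|\omega\|\le u^2/2$ and $b\le\beta$, we get
$$
\zeta^\top\dot e\le(\bar k+a/2)\,u^2\le\lambda_2^2\big(\bar kb^2+\tfrac12\beta ab\big).
$$
Substituting, and enlarging $\frac12\beta$ to $\beta$, yields
$$
D\le(\delta u-\kappa u^2)+\rho(\lambda_2\delta a-\lambda_1a^2)+q\,ab+\rho\bar k\lambda_2^2b^2, \tag{10}
$$
with strict inequality if $ab>0$. Next,
$$
\delta u\le\frac{\kappa u^2}{2}+\frac{\delta^2}{2\kappa},\qquad
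\lambda_2\delta a\le\frac{\lambda_1a^2}{2}+\frac{\lambda_2^2\delta^2}{2\lambda_1},
$$
and one of these is strict if $ab=0$, because $\delta>0$. Inserting them in (10) and using $u\ge\lambda_1b$ gives, in all cases,
$$
D<k_\gamma\delta^2-\tfrac12z^\top Q_3z.
$$
By (9), $D<0$. ∎
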